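# Generalized co-coerciveness and approximation of quasi convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan, Liu and Gao showed that a locally Lipschitz function is quasi convex if its Clarke subdifferential is quasi co-coercive or partially relaxed strongly quasi monotone. We determine how far these implications are from being reversible. Consider the 1-Lipschitz quasi convex functions on a real Hilbert space, and measure uniform distances on a bounded open convex set of diameter $D$. Their largest distance to the functions satisfying the first condition with constant $\beta$ is
$$\tfrac{\beta}{2}\bigl(\log(D/\beta)-\log\log(D/\beta)\bigr)+O(\beta)\qquad(\beta\to0).$$
For the second condition with constant $\lambda$, in dimension at least two, it has exact order $(D/\lambda)^{1/2}$ as $\lambda\to\infty$. For convex functions the two distances are $O(\beta)$ and $O(1/\lambda)$. We also find the sharp orders when the sublevel sets satisfy an error bound with a large constant.

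*Keywords:* Quasi convexity; Quasi co-coerciveness; Partially relaxed strong quasi monotonicity; Clarke subdifferential; Regularization; Lower bounds

## 1. Introduction

Generalized monotonicity of a gradient corresponds to generalized convexity of the function [1]. Algorithms for variational inequalities often need quantitative forms of monotonicity, such as co-coerciveness, its pseudo monotone variant [2], or partially relaxed strong monotonicity [3]. Fan, Liu and Gao [4] considered quasi monotone versions of these notions. They proved that a locally Lipschitz function is quasi convex if its Clarke subdifferential is quasi co-coercive or partially relaxed strongly quasi monotone. It is strictly pseudo convex if the subdifferential is strictly pseudo co-coercive [4, Theorems 6.4 and 6.5]. They gave no converses.

In the convex case a converse holds up to a small error. The Moreau envelope with parameter $\beta$ of a 1-Lipschitz convex function on a Hilbert space lies within $\beta/2$ of the function, and its gradient is co-coercive with constant $\beta$ [5,6]. By [4, Proposition 6.1], this gradient is also partially relaxed strongly monotone with constant $\lambda=1/(4\beta)$. Thus both conditions can be enforced on the whole space, at costs $O(\beta)$ and $O(1/\lambda)$. The method fails for quasi convex functions: the Moreau envelope of $\min\{t,0\}$ is a translate of the same function.

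Approximation of quasi convex functions by better behaved ones goes back to Kannai [7] and Mas-Colell [8], in the language of preferences; see [9] for the related problem of convexification. Addition of sublevel sets [10] gives a regularization that preserves quasi convexity, used recently by Daniilidis and Salas [11]. Park and Kim [12] give dimension-dependent rates for approximation by maxima of monotone ridge functions. We know of no earlier estimate, from above or below, for the cost of enforcing the conditions of [4].

We find this cost in Hilbert spaces, for quasi convex functions that are 1-Lipschitz on the whole space. The error is measured on a bounded open convex set of diameter $D$. Let $\kappa\leqslant\infty$ be an error bound constant for the sublevel sets, with $\kappa=\infty$ meaning no restriction. For quasi co-coerciveness, and equally for strict pseudo co-coerciveness, the worst-case cost is within $5\beta$ of
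$$\frac\beta2(\log N-\log\log N),\qquad N=\min\{\kappa,D/\beta\},$$
provided $N\geqslant400$. For partially relaxed strong quasi monotonicity it is comparable to
$$\min\bigl\{\kappa/\lambda,\ (D/\lambda)^{1/2}\bigr\},$$
provided the dimension is at least two, $\kappa\geqslant80$ and $\lambda$ is large. So neither convex rate survives, and the two losses are very different: one is logarithmic in $\kappa$ and the other is linear. The constants do not depend on the dimension.

Section 2 collects the tools. Section 3 treats quasi co-coerciveness and constructs a substitute for the Moreau envelope. Section 4 treats partially relaxed strong quasi monotonicity. Section 5 shows that [4, Proposition 6.1] does not extend to the quasi monotone notions, and that on the whole space both costs can be infinite.

## 2. Preliminaries

Throughout, $X\neq\{0\}$ is a real Hilbert space, identified with its dual, and $K$ is a non-empty open convex subset of $X$. When $K$ is bounded, $D$ denotes its diameter. We write $\|f\|_K=\sup_K|f|$ and use the convention $1/\infty=0$.

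**Definition 2.1** [13]. For a locally Lipschitz function $g$, put
$$g^0(x;e)=\limsup_{y\to x,\ t\downarrow0}\frac{g(y+te)-g(y)}t,\qquad \partial^cg(x)=\{u:\ \langle u,e\rangle\leqslant g^0(x;e)\ \ \forall e\in X\}.$$

**Lemma 2.1** [13, Chapter 2]. *Let $g$ be locally Lipschitz on $K$. Then:*

(i) *$g^0(x;e)=\max\{\langle u,e\rangle: u\in\partial^cg(x)\}$;*

(ii) *for distinct $a,b\in K$ there are $x$ in the open segment $(a,b)$ and $u\in\partial^cg(x)$ with $g(b)-g(a)=\langle u,b-a\rangle$;*

(iii) *if $g=\theta\circ d$ near $x$, with $d$ of class $C^1$ and $\theta:\mathbb R\to\mathbb R$ Lipschitz, then $\partial^cg(x)\subset\partial^c\theta(d(x))\nabla d(x)$. In particular, $\partial^cg=\{\nabla g\}$ if $g$ is $C^1$.*

**Lemma 2.2.** *Let $C$ be non-empty, closed and convex, with metric projection $P$. Then $d=\operatorname{dist}(\cdot,C)$ is convex, and it is $C^1$ outside $C$ with gradient $n(x)=(x-Px)/d(x)$. For $x,y\notin C$ and $c\in C$,*
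$$\langle n(x),x-c\rangle\geqslant d(x),\qquad \langle n(x)-n(y),x-y\rangle\geqslant\frac{d(x)+d(y)}2\|n(x)-n(y)\|^2.$$

**Proof.** All but the last inequality is standard [6]. For the last one, substitute $Px=x-d(x)n(x)$ and $Py=y-d(y)n(y)$ in $\langle n(x)-n(y),Px-Py\rangle\geqslant0$. □

**Definition 2.2.** A function is quasi convex if its sublevel sets are convex. We denote by $Q_\infty$ the class of 1-Lipschitz quasi convex functions on $X$. For $1\leqslant\kappa<\infty$, the class $Q_\kappa$ consists of those $f\in Q_\infty$ for which
$$\operatorname{dist}(x,\{f\leqslant t\})\leqslant\kappa\,(f(x)-t)$$
whenever $f(x)>t$ and $\{f\leqslant t\}\neq\emptyset$.

For $\kappa=\infty$, the next lemma is Plastria's lower subdifferentiability of Lipschitz quasi convex functions [14].

**Lemma 2.3.** *Let $f\in Q_\kappa$ and $a\in X$. There is a function $\ell_a=\langle p,\cdot-a\rangle$ with $\|p\|\leqslant1$ such that*
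$$f\geqslant f(a)+\min\{\ell_a,\ell_a/\kappa\}\quad\text{on }X.$$

**Proof.** If $a$ minimizes $f$, take $p=0$. Otherwise choose a unit vector $p$ such that $\ell_a<0$ on the open convex set $\{f<f(a)\}$. Then $f\geqslant f(a)$ on $\{\ell_a\geqslant0\}$, and the Lipschitz condition gives $f\geqslant f(a)+\ell_a$ on $\{\ell_a<0\}$.

Let $\kappa<\infty$ and $\ell_a(x)>0$. For $\inf f<t<f(a)$ we have $\ell_a(x)\leqslant\operatorname{dist}(x,\{f\leqslant t\})\leqslant\kappa(f(x)-t)$. Now let $t\uparrow f(a)$. □

## 3. Quasi convexity and quasi co-coerciveness

Here we compute, up to an error $O(\beta)$, the worst-case distance from $Q_\kappa$ to the functions covered by Theorems 6.4 and 6.5(i) of [4].

**Definition 3.1** [4]. Let $T$ be a set-valued mapping and $\beta>0$. Below, $x\neq y$ range over $K$, $u\in T(x)$ and $v\in T(y)$.

(i) $T$ is quasi co-coercive on $K$ with constant $\beta$ if
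$$\langle v,x-y\rangle>0\quad\text{implies}\quad\langle u,x-y\rangle\geqslant\beta\|u-v\|^2;$$

(ii) $T$ is strictly pseudo co-coercive on $K$ with constant $\beta$ if
$$\langle v,x-y\rangle\geqslant0\quad\text{implies}\quad\langle u,x-y\rangle>\beta\|u-v\|^2.$$

Clearly (ii) implies (i). We prove the lower bound for (i) and the upper bound for (ii). The lower bound rests on the fact that, under (i), a slope close to 1 cannot decay much faster than $\beta/t$ over a distance $t$.

**Proposition 3.1.** *Let $e$ be a unit vector, $[-\rho e,\rho e]\subset K$ and $\beta\leqslant\delta\leqslant\rho/16$. Let $g$ be locally Lipschitz, with $\partial^cg$ quasi co-coercive on $K$ with constant $\beta$. If $|g(te)-\min\{t,0\}|\leqslant\delta$ for $|t|\leqslant\rho$, then*
$$2\delta\geqslant\beta\bigl(\log(\rho/\delta)-6\bigr).$$

**Proof.** Fix $t\in[16\delta,\rho]$ and put $s=(\delta/t)^{1/2}\leqslant1/4$ and $b=st=\delta/s$. We have $g(0)-g(-be)\geqslant b-2\delta$. By Lemma 2.1(ii), there are $b'\in(0,b)$ and $v\in\partial^cg(-b'e)$ with
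$$\langle v,e\rangle\geqslant1-2s>0.$$

Let $u\in\partial^cg(te)$ and $m=\langle u,e\rangle$. Quasi co-coerciveness gives
$$m(t+b')\geqslant\beta(\langle v,e\rangle-m)^2.$$
Hence $m\geqslant0$, and the right side is at least $\beta\max\{1-2s-m,0\}^2\geqslant\beta(1-4s-2m)$. Since $2\beta\leqslant b$,
$$m\geqslant\frac{\beta(1-4s)}{t+b+2\beta}\geqslant\frac{\beta(1-4s)}{t(1+2s)}\geqslant\frac\beta t(1-6s).$$

By Lemma 2.1(i), the same lower bound holds for the derivative of the Lipschitz function $t\mapsto g(te)$ wherever it exists. Therefore
$$2\delta\geqslant g(\rho e)-g(16\delta e)\geqslant\beta\int_{16\delta}^\rho\Bigl(\frac1t-\frac{6\sqrt\delta}{t^{3/2}}\Bigr)dt\geqslant\beta\Bigl(\log\frac{\rho}{16\delta}-3\Bigr).$$
It remains to note that $\log16<3$. □

The matching construction has two steps, and we carry it out for $\beta=1$. The first step prevents slopes from decreasing too fast, and the second removes the corners. Put
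$$H(m,\Delta)=m\Delta+(1-m)(e^\Delta-1),\qquad 0\leqslant m\leqslant1,\quad\Delta\in\mathbb R.$$
This function is strictly increasing in $\Delta$. Recall that $u$ is a Fréchet subgradient of $F$ at $y$ if $F(y+\zeta)\geqslant F(y)+\langle u,\zeta\rangle+o(\|\zeta\|)$.

**Definition 3.2.** A function $F\in Q_\infty$ is admissible if it is bounded below and
$$\langle u,z-y\rangle<H\bigl(\|u\|,F(z)-F(y)\bigr)\tag{3.1}$$
whenever $z\neq y$ and $u$ is a Fréchet subgradient of $F$ at $y$.

With $H(1,\cdot)$ on the right, (3.1) would be the subgradient inequality of a convex function. With $H(0,\cdot)$ it would correspond to convexity of $e^F$, a notion studied by Avriel [15]. Interpolating between the two according to the slope is what yields the sharp constant.

**Proposition 3.2.** *Let $K$ be bounded, $N=\min\{\kappa,D\}\geqslant400$ and $L=\log N$. For each $f\in Q_\kappa$ there is an admissible $F$ such that*
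$$f+\log(L/2)\leqslant F\leqslant f+L+2\quad\text{on }K.$$

**Proof.** We may assume that $0\in K$. Let $\psi$ be the inverse of $r(\tau)=\tau+e^\tau$. It is increasing and 1-Lipschitz, and
$$\psi(s)\leqslant s\quad(s\in\mathbb R),\qquad \log(s/2)\leqslant\psi(s)\leqslant\log s\quad(s\geqslant1).$$
Put $\varepsilon=1/D$, $c_*=\inf_Kf$ and $\omega(x)=(1+\|x\|^2)^{1/2}-1$. The function $\omega$ is strictly convex and 1-Lipschitz.

Let $\mathcal F$ consist of the pair $(c_*,0)$ and the pairs $(f(a),\ell_a)$, $a\in K$, given by Lemma 2.3. Each $(c,\ell)\in\mathcal F$ satisfies $c\geqslant c_*$ and, on $K$,
$$|\ell|\leqslant D,\qquad c+\min\{\ell,\ell/\kappa\}\leqslant f.\tag{3.2}$$
Define
$$q_\ell=(1-\varepsilon)\ell+\varepsilon\omega+L,\qquad F(x)=\sup_{(c,\ell)\in\mathcal F}\bigl[c+\psi(q_\ell(x))\bigr].$$

We first compare $F$ with $f$. For $a\in K$ we have $q_{\ell_a}(a)\geqslant L$, so $F(a)\geqslant f(a)+\log(L/2)$. Also $q_\ell\leqslant\ell+L+2$ on $K$. At points of $K$ where $\ell\leqslant0$, this gives $\psi(q_\ell)\leqslant\ell+L+2$. At points of $K$ where $\ell>0$, concavity of the logarithm gives
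$$\psi(q_\ell)\leqslant\log(\ell+L+2)\leqslant L-1+\frac{\ell+L+2}N\leqslant L+\frac\ell N\leqslant L+1+\frac\ell\kappa.$$
By (3.2), $F\leqslant f+L+2$ on $K$.

Each $q_\ell$ is convex and 1-Lipschitz. So $F$ is finite, 1-Lipschitz and quasi convex on $X$, and it is bounded below by $c_*+\psi(L)$. Moreover,
$$F(x)\leqslant\tau\iff q_\ell(x)\leqslant r(\tau-c)\ \text{ for all }(c,\ell)\in\mathcal F.\tag{3.3}$$

To prove (3.1), let $\tau=F(y)$ and $\Delta=F(z)-\tau$. Choose a unit vector $n$ with $\langle u,n\rangle=\|u\|$. For $0<t\leqslant1/2$ put
$$y_t=y+t(z-y),\qquad s_t=\log(1-t+te^\Delta),\qquad x_t=y_t+(s_t-t\Delta)n,$$
$$\gamma_t=(1-t)\omega(y)+t\omega(z)-\omega(y_t).$$
Then $t\Delta\leqslant s_t\leqslant|\Delta|$, and $\gamma_t\geqslant2t\gamma_{1/2}>0$ by concavity in $t$. For every $(c,\ell)\in\mathcal F$,
$$\begin{aligned}q_\ell(x_t)&\leqslant(1-t)r(\tau-c)+t\,r(\tau+\Delta-c)-\varepsilon\gamma_t+s_t-t\Delta\\&=r(\tau+s_t-c)-\varepsilon\gamma_t.\end{aligned}$$
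On $(-\infty,\tau+s_t-c]$ we have $r'\leqslant M:=1+e^{\tau+|\Delta|-c_*}$. Hence (3.3) yields
$$F(x_t)\leqslant\tau+s_t-\varepsilon\gamma_t/M.$$

On the other hand, $F(x_t)\geqslant\tau+\langle u,x_t-y\rangle+o(t)$. Subtract $\tau$, divide by $t$ and use $s_t/t\to e^\Delta-1$. We obtain
$$\langle u,z-y\rangle+\|u\|(e^\Delta-1-\Delta)\leqslant e^\Delta-1-2\varepsilon\gamma_{1/2}/M,$$
which implies (3.1). □

The second step is an infimal convolution, as for the Moreau envelope, but with a kernel adapted to $H$. Let
$$\chi(m)=m-\log(1-m),\qquad0\leqslant m<1.$$
This is an increasing bijection onto $[0,\infty)$, with $\chi'\geqslant2$ and $\chi(m)>2m$ for $m>0$.

**Lemma 3.3.** *Let $m,m'\in[0,1)$, $\Delta\in\mathbb R$ and $\eta=\chi(m')-\chi(m)$. If $H(m',\Delta)\geqslant m'\eta$, then*
$$-H(m,-\Delta)-m\eta\geqslant(m'-m)^2,$$
*with strict inequality when $m\neq m'$.*

**Proof.** If $m'=0$, the hypothesis says that $\Delta\geqslant0$. The left side is then at least $m\chi(m)\geqslant2m^2$, as required.

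Let $m'>0$ and put $d=m'-m$ and $\alpha=1-m'$. Then $\alpha+d=1-m>0$ and $\eta=d+\log(1+d/\alpha)$. Consider
$$\Theta(Y)=Y+\log(1+m'Y/\alpha),\qquad Y>-\alpha/m'.$$
For either sign of $d$, termwise comparison shows that $\eta$ lies between $\Theta(d)$ and $\Theta(d/m')$. Thus $\eta=\Theta(Y)$ for some $Y=sd$ with $1\leqslant s\leqslant1/m'$.

Put $\Delta_0=\eta-Y=\log(1+m'Y/\alpha)$. Then $H(m',\Delta_0)=m'\eta$, so $\Delta\geqslant\Delta_0$. Consequently,
$$-H(m,-\Delta)-m\eta\geqslant-mY+\frac{(1-m)m'Y}{\alpha+m'Y}=d^2-\frac{d^2\,p(s)}{\alpha+m'Y},$$
where
$$p(s)=mm's^2-(1-m'd)s+\alpha.$$
The polynomial $p$ is convex, and
$$p(1)=-m'\alpha<0,\qquad p(1/m')=-(1-m)\alpha/m'<0.$$
Hence $p(s)<0$. Since $\alpha+m'Y>0$, the lemma follows. □

**Proposition 3.4.** *Let $F$ be admissible, and define*
$$k(w)=\int_0^{\|w\|}\chi^{-1}(s)\,ds,\qquad g(x)=\inf_{z\in X}\bigl[F(z)+k(x-z)\bigr].$$
*Then $g$ is 1-Lipschitz and $C^1$, and $F-3/2\leqslant g\leqslant F$. Moreover, $\nabla g$ is strictly pseudo co-coercive on $X$ with constant 1.*

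**Proof.** The kernel $k$ is convex and 1-Lipschitz. It has a Lipschitz gradient, given by $\nabla k(\chi(m)n)=mn$ for unit vectors $n$. Also
$$\|w\|-k(w)\leqslant\int_0^\infty(1-\chi^{-1}(s))\,ds=\int_0^1\chi(m)\,dm=\frac32.$$
This gives the bounds on $g$ and its Lipschitz constant.

Both $F$ and $k$ are weakly lower semi-continuous, $F$ is bounded below and $k$ is coercive. So the infimum defining $g(x)$ is attained at some $\hat x$. Write
$$x-\hat x=\chi(m)n,\qquad\|n\|=1,\qquad u=mn.$$
By minimality, $F(\hat x+\zeta)-F(\hat x)\geqslant k(x-\hat x)-k(x-\hat x-\zeta)$. Thus $u$ is a Fréchet subgradient of $F$ at $\hat x$.

Let $\hat y,m',n',v$ be the corresponding objects for a point $y$, and put
$$\Delta=F(\hat x)-F(\hat y),\qquad\eta=\chi(m')-\chi(m),\qquad\nu=1-\langle n,n'\rangle\geqslant0.$$
We have $x-y=\hat x-\hat y+\chi(m)n-\chi(m')n'$. Applying (3.1) at $\hat y$ and at $\hat x$ gives
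$$\langle v,x-y\rangle\leqslant H(m',\Delta)-m'\eta,\tag{3.4}$$
$$\langle u,x-y\rangle\geqslant-H(m,-\Delta)-m\eta+m\chi(m')\nu.\tag{3.5}$$
Both inequalities also hold if $\hat x=\hat y$, and (3.5) is strict otherwise.

Suppose that $\langle v,x-y\rangle\geqslant0$. By (3.4), Lemma 3.3 applies, and (3.5) gives
$$\langle u,x-y\rangle\geqslant(m'-m)^2+2mm'\nu=\|u-v\|^2.\tag{3.6}$$
Equality forces $\hat x=\hat y$, $m=m'$, and either $m=0$ or $n=n'$. It therefore forces $x=y$.

It remains to identify $u$ with $\nabla g(x)$. Fix $y$ and $\hat y$, let $x_i\to y$, and choose any minimizers $\hat x_i$, with associated data $m_i,u_i,\Delta_i,\nu_i$. The numbers $k(x_i-\hat x_i)\leqslant F(x_i)-\inf F$ are bounded. Hence $\sup m_i<1$ and $(\Delta_i)$ is bounded.

Take any subsequence along which $(m_i,\Delta_i,\nu_i)$ converges, say to $(m,\Delta,\nu)$. In the limit, (3.4) and (3.5) hold with left sides equal to zero. Lemma 3.3 then gives $(m'-m)^2+2mm'\nu\leqslant0$, and this quantity is the limit of $\|u_i-v\|^2$. It follows that $u_i\to v$. So $u$ depends only on $x$, and it depends on $x$ continuously.

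Finally, for an absolute constant $C$,
$$g(x)-g(y)\leqslant k(x-\hat y)-k(y-\hat y)\leqslant\langle v,x-y\rangle+C\|x-y\|^2.$$
By symmetry, $g(x)-g(y)\geqslant\langle u,x-y\rangle-C\|x-y\|^2$. Thus $g$ is $C^1$ with $\nabla g(x)=u$, and the strict form of (3.6) is the last assertion. □

**Theorem 3.5.** *Let $K$ be bounded, $\beta>0$, $\kappa\leqslant\infty$, and suppose that $N=\min\{\kappa,D/\beta\}\geqslant400$. Then:*

(i) *For every $f\in Q_\kappa$ there is a 1-Lipschitz $C^1$ function $g$, with $\nabla g$ strictly pseudo co-coercive on $X$ with constant $\beta$, such that*
$$\|f-g\|_K\leqslant\frac\beta2(\log N-\log\log N)+3\beta;$$

(ii) *There is $f\in Q_\kappa$, independent of $\beta$, such that every locally Lipschitz $g$ with $\partial^cg$ quasi co-coercive on $K$ with constant $\beta$ satisfies*
$$\|f-g\|_K\geqslant\frac\beta2(\log N-\log\log N)-5\beta.$$

**Proof.** Put $L=\log N$.

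(i) The substitution $f\mapsto f(\beta\,\cdot)/\beta$, $K\mapsto K/\beta$ preserves $Q_\kappa$ and reduces the assertion to $\beta=1$. Propositions 3.2 and 3.4 then give $g$ with
$$\log L-\log2-3/2\leqslant g-f\leqslant L+2\quad\text{on }K.$$
Subtract the midpoint of this interval from $g$.

(ii) After a translation, $K$ contains $[-De/4,De/4]$ for some unit vector $e$. Take
$$f(x)=\min\{\langle e,x\rangle,\langle e,x\rangle/\kappa\},$$
which belongs to $Q_\kappa$. Put $\rho=\beta N/4\leqslant D/4$ and $\delta=\|f-g\|_K+\beta$. Since $\rho/\kappa\leqslant\beta$, we have $|g(te)-\min\{t,0\}|\leqslant\delta$ for $|t|\leqslant\rho$.

If $\delta>\beta L$, the assertion is clear. Otherwise $\delta\leqslant\rho/16$, because $64\log N\leqslant N$ for $N\geqslant400$. Proposition 3.1 gives
$$2\delta\geqslant\beta(L-\log L-\log4-6)\geqslant\beta(L-\log L-8),$$
and the assertion follows. □

## 4. Quasi convexity and partially relaxed strong quasi monotonicity

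We now turn to the functions covered by Theorem 6.5(ii) of [4]. For these the loss is a power rather than a logarithm.

**Definition 4.1** [4]. A set-valued mapping $T$ is partially relaxed strongly quasi monotone on $K$ with constant $\lambda>0$ if, for all $x,y,z\in K$, $u\in T(x)$ and $v\in T(y)$,
$$\langle v,z-y\rangle>0\quad\text{implies}\quad\langle u,z-y\rangle\geqslant-\lambda\|x-z\|^2.$$

The example of Theorem 3.5(ii) satisfies this condition with every $\lambda$, since all its subgradients are non-negative multiples of $e$. We therefore need another example. Let $e_1,e_2$ be orthonormal, write $x_i=\langle x,e_i\rangle$, and put
$$f_0(x)=\max\bigl\{\min\{x_1,0\},\,x_2\bigr\}.$$
Then $f_0\in Q_\infty$. In the $(x_1,x_2)$-plane, its sublevel sets jump from quadrants to half-planes at the level zero.

**Proposition 4.1.** *Let $0<\delta\leqslant\rho/20$, and suppose that $K$ contains the rectangle*
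$$\Pi=\{se_1+te_2:\ -4\delta\leqslant s\leqslant\rho,\ |t|\leqslant5\delta\}.$$
*Let $g$ be locally Lipschitz on $K$ with $|g-f_0|\leqslant\delta$ on $\Pi$. If $\partial^cg$ is partially relaxed strongly quasi monotone on $K$ with constant $\lambda$, then*
$$\lambda\delta^2\geqslant\rho/464.$$

**Proof.** Put $z=5\delta e_2$ and $w=\rho e_1-z$. We have $f_0(z+w)=0$ and $f_0(z+w/2)=5\delta/2$, so $g(z+w/2)>g(z+w)$. By Lemma 2.1(ii), there are $y=z+tw$ with $1/2<t<1$ and $v\in\partial^cg(y)$ such that $\langle v,w\rangle<0$. Thus $\langle v,z-y\rangle>0$.

Next consider the points
$$a=-4\delta(e_1+e_2),\qquad b=a+\frac{4\delta}\rho w=-\Bigl(4\delta+\frac{20\delta^2}\rho\Bigr)e_2,$$
which lie in $\Pi$. Since $f_0(a)=-4\delta$ and $f_0(b)=0$, we have $g(b)-g(a)\geqslant2\delta$. Hence there are $x\in(a,b)$ and $u\in\partial^cg(x)$ with $\langle u,w\rangle\geqslant\rho/2$. For these points,
$$\langle u,z-y\rangle=-t\langle u,w\rangle\leqslant-\rho/4,\qquad\|x-z\|^2\leqslant(4\delta)^2+(10\delta)^2=116\delta^2.$$
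Definition 4.1 now gives $\rho/4\leqslant116\lambda\delta^2$. □

**Theorem 4.2.** *Let $K$ be bounded, $1\leqslant\kappa\leqslant\infty$ and $\sigma=\min\{\kappa/\lambda,(D/\lambda)^{1/2}\}$. Then:*

(i) *If $\lambda D\geqslant1$, then for every $f\in Q_\kappa$ there is a locally Lipschitz $g$, with $\partial^cg$ partially relaxed strongly quasi monotone on $K$ with constant $\lambda$, such that $\|f-g\|_K\leqslant11\sigma$;*

(ii) *Let $\dim X\geqslant2$ and $\kappa\geqslant80$. There are $f\in Q_\kappa$ and a number $\lambda_0$, the latter depending only on $K$, with the following property. If $\lambda\geqslant\lambda_0$, every locally Lipschitz $g$ with $\partial^cg$ partially relaxed strongly quasi monotone on $K$ with constant $\lambda$ satisfies $\|f-g\|_K\geqslant\sigma/4000$.*

**Proof.** (i) We replace $f$ by a staircase with steps of height
$$h=\min\Bigl\{\frac{63\kappa}{4\lambda},\ \Bigl(\frac{27D}{4\lambda}\Bigr)^{1/2}\Bigr\}.$$
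For $j\in\mathbb Z$ let $C_j=\{f\leqslant jh\}$ and $d_j=\operatorname{dist}(\cdot,C_j)$, with $d_j=\infty$ if $C_j$ is empty. Note that $d_j\geqslant f-jh$. Put $\theta(s)=\min\{h,\max\{0,3s-h\}\}$ and
$$g(x)=jh+\theta(d_j(x))\qquad\text{when }jh<f(x)\leqslant(j+1)h.$$
For $0\leqslant s\leqslant h$ we have $\theta(s)\geqslant s-h/3$. Hence $-h/3\leqslant g-f\leqslant h$, and $g-h/3$ lies within $2h/3\leqslant11\sigma$ of $f$. It remains to verify Definition 4.1 for $\partial^cg$.

If $f(x)=jh$, then $g=jh$ on the open ball of radius $h/3$ about $x$. Indeed, $d_j<h/3$ and $d_{j-1}>2h/3$ on that ball. Near any other point, $g=jh+\theta(d_j)$ for a fixed $j$. Thus $g$ is locally Lipschitz. By Lemma 2.1(iii), each non-zero element of $\partial^cg(x)$ has the form $\mu n_j(x)$, where
$$0<\mu\leqslant3,\qquad n_j=\nabla d_j,\qquad x\in S_j:=\{h/3\leqslant d_j\leqslant2h/3\}.$$

Suppose that $x\in S_i$, $y\in S_j$ and $i<j$. Since $f(x)\leqslant(i+2/3)h$, the set $C_j$ contains the closed ball of radius $(j-i-2/3)h$ about $x$. Lemma 2.2 gives
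$$\langle n_j(y),y-x\rangle\geqslant(j-i-1/3)h\geqslant2h/3.\tag{4.1}$$

Now let $x,y,z\in K$ with $x\in S_i$, $y\in S_j$ and $\langle n_j(y),z-y\rangle>0$. Put $A=\langle n_i(x),y-z\rangle$. It suffices to prove that $3A\leqslant\lambda\|x-z\|^2$.

If $i>j$, then (4.1) with the roles exchanged gives
$$A\leqslant\|x-z\|-\frac{2h}3\leqslant\frac3{8h}\|x-z\|^2.$$
If $i=j$, put $\zeta=n_j(x)-n_j(y)$. By Lemma 2.2,
$$A\leqslant\langle\zeta,y-z\rangle\leqslant\|\zeta\|\,\|x-z\|-\frac h3\|\zeta\|^2\leqslant\frac3{4h}\|x-z\|^2.$$
Both bounds suffice, because $\lambda D\geqslant1$ and $\kappa\geqslant1$ imply $\lambda h\geqslant9/4$.

If $i<j$, then (4.1) gives $\|x-z\|\geqslant(j-i-1/3)h\geqslant2h/3$. Hence
$$3A\leqslant3D\leqslant\frac{27D}{4h^2}\|x-z\|^2.\tag{4.2}$$
When $\kappa<\infty$, convexity of $d_i$ and the error bound also give
$$\langle n_i(x),y-x\rangle\leqslant d_i(y)\leqslant\kappa(j-i+2/3)h\leqslant\frac{5\kappa}2\|x-z\|,$$
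and therefore
$$3A\leqslant\frac{21\kappa}2\|x-z\|\leqslant\frac{63\kappa}{4h}\|x-z\|^2.\tag{4.3}$$
By the choice of $h$, one of the final coefficients in (4.2) and (4.3) equals $\lambda$. This proves (i).

(ii) After a translation, we can choose orthonormal $e_1,e_2$ with $[0,De_1/2]\subset K$. Take
$$f(x)=\max\bigl\{\min\{x_1,2x_1/\kappa\},\,x_2\bigr\}.$$
This function is 1-Lipschitz and quasi convex. If $\kappa<\infty$ and $s=f(x)-t>0$, then $x-s(\kappa e_1/2+e_2)$ lies in $\{f\leqslant t\}$, at distance at most $\kappa s$ from $x$. So $f\in Q_\kappa$.

Put $\delta=\sigma/2000$ and $\rho=\min\{\kappa\delta/4,D/2\}$. Since $K$ is open and $\delta\leqslant(D/\lambda)^{1/2}$, there is $\lambda_0=\lambda_0(K)$ such that $\delta\leqslant D/40$ and $\Pi\subset K$ for $\lambda\geqslant\lambda_0$. As $\kappa\geqslant80$, we then have $\delta\leqslant\rho/20$. On $\Pi$,
$$|f-f_0|\leqslant2\rho/\kappa\leqslant\delta/2.$$
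If $\|f-g\|_K\leqslant\delta/2$, Proposition 4.1 gives
$$\lambda\delta^2\geqslant\min\{\kappa\delta/1856,\ D/928\}.$$
But the definition of $\delta$ gives $\lambda\delta^2\leqslant\min\{\kappa\delta/2000,\ D/2000^2\}$, a contradiction. □

**Remark 4.1.** (i) Theorem 4.2 determines the order of the distance. Unlike Theorem 3.5, it does not determine the leading constant.

(ii) The assumption $\dim X\geqslant2$ is needed. Let $X=\mathbb R$ and $g=\max\{f,\inf_Kf+1/(8\lambda)\}$, so that $\|f-g\|_K\leqslant1/(8\lambda)$. In $K$, every point with a negative subgradient of $g$ lies at least $1/(4\lambda)$ to the left of every point with a positive one. Definition 4.1 then follows from $s\leqslant\lambda(s+1/(4\lambda))^2$ with $s=|z-y|$.

## 5. Generalized co-coerciveness and partial relaxation

We close with two consequences of the preceding bounds.

By [4, Proposition 6.1], co-coerciveness with constant $\beta$ implies partially relaxed strong monotonicity with constant $1/(4\beta)$. For the quasi monotone notions this is false with any constant $O(\beta^{-p})$, $p<2$, even for gradients of norm at most one on a bounded set.

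**Corollary 5.1.** *Let $\dim X\geqslant2$ and let $K$ be bounded. For every sufficiently small $\beta>0$ there is a 1-Lipschitz $C^1$ function $g$ such that:*

(i) *$\nabla g$ is strictly pseudo co-coercive, and hence quasi co-coercive, on $X$ with constant $\beta$;*

(ii) *if $\nabla g$ is partially relaxed strongly quasi monotone on $K$ with constant $\lambda$, then*
$$\lambda\geqslant\frac{D}{928\,\beta^2\log^2(D/\beta)}.$$

**Proof.** Arrange that $[0,De_1/2]\subset K$, and apply Theorem 3.5(i) to $f_0$ with $\kappa=\infty$. For small $\beta$ it gives a function $g$ satisfying (i) and $\|g-f_0\|_K\leqslant\delta:=\beta\log(D/\beta)$. Since $\delta\to0$ as $\beta\to0$, Proposition 4.1 applies with $\rho=D/2$ and gives (ii). □

The Moreau envelope approximates a Lipschitz convex function uniformly on all of $X$. For quasi convex functions, no regularization into either class can do this.

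**Corollary 5.2.** *Let $g$ be locally Lipschitz on $X$. Then:*

(i) *If $\partial^cg$ is quasi co-coercive on $X$ with some constant, then $g-\min\{\langle e,\cdot\rangle,0\}$ is unbounded for every unit vector $e$;*

(ii) *If $\dim X\geqslant2$ and $\partial^cg$ is partially relaxed strongly quasi monotone on $X$ with some constant, then $g-f_0$ is unbounded.*

**Proof.** Suppose that the difference is bounded by $\delta>0$. In case (i), enlarge $\delta$ so that it is at least the constant $\beta$. Letting $\rho\to\infty$ contradicts Proposition 3.1 in case (i) and Proposition 4.1 in case (ii). □

## References

[1] S. Karamardian, S. Schaible, Seven kinds of monotone maps, J. Optim. Theory Appl. 66 (1990) 37–46.

[2] D. Zhu, P. Marcotte, New classes of generalized monotonicity, J. Optim. Theory Appl. 87 (1995) 457–471.

[3] M.A. Noor, Some predictor–corrector algorithms for multivalued variational inequalities, J. Optim. Theory Appl. 108 (2001) 659–671.

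[4] L. Fan, S. Liu, S. Gao, Generalized monotonicity and convexity of non-differentiable functions, J. Math. Anal. Appl. 279 (2003) 276–289.

[5] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965) 273–299.

[6] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[7] Y. Kannai, Approximation of convex preferences, J. Math. Econom. 1 (1974) 101–106.

[8] A. Mas-Colell, Continuous and smooth consumers: approximation theorems, J. Econom. Theory 8 (1974) 305–336.

[9] C. Connell, E.B. Rasmusen, Concavifying the quasiconcave, J. Convex Anal. 24 (2017) 1239–1262.

[10] A. Seeger, M. Volle, On a convolution operation obtained by adding level sets: classical and new results, RAIRO Rech. Opér. 29 (1995) 131–154.

[11] A. Daniilidis, D. Salas, Steepest geometric descent for regularized quasiconvex functions, arXiv:2310.01364.

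[12] Y. Park, Y. Kim, Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions, arXiv:2611.24325.

[13] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[14] F. Plastria, Lower subdifferentiable functions and their minimization by cutting planes, J. Optim. Theory Appl. 46 (1985) 37–53.

[15] M. Avriel, r-convex functions, Math. Programming 2 (1972) 309–323.
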